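\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{How Many Samples Does Adaptive Zeroth-Order Optimization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
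Adaptive zeroth-order (ZO) methods divide a finite-difference gradient estimate by an empirical standard deviation. Ye and Luo analyzed them for nonconvex objectives that are $(L_0,L_1)$-smooth in the norm of a matrix $H$, with gradient noise bounded by $\nu$. Their stochastic guarantee uses order $\eps^{-4}$ independent samples to reach an $\eps$-stationary point. We lower this exponent to $2$, which is optimal. An adaptive ZO method that reuses and reweights its data needs only
$\tO\big((\nu^2+\nu\sqrt{\tr(H)\Delta(L_0+L_1\eps)})\,\eps^{-2}\big)$
samples, where $\Delta$ is the initial gap. It makes $\tO\big(\tr(H)\Delta(L_0+L_1\eps)\nu^2\eps^{-4}\big)$ function queries. The hidden factors are logarithmic in $\nu/\eps$ alone. Neither the bounds nor the parameters involve the dimension, and the sample functions need not be smooth.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize $f(x)=\EE_\xi[f(x;\xi)]$ from values of the sample functions $f(\cdot\,;\xi)$. They are used in policy search \citep{mania} and in fine-tuning language models \citep{malladi,dang}. The basic scheme \citep{ghadimi,nesterov} draws Gaussian directions $u_1,\dots,u_\ell$ and estimates the slope $a_i$ of $f$ along each by a finite difference. Its adaptive version takes the step
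\[
x_{t+1}=x_t-\eta\,\frac{g_t}{\sigma_t},\qquad g_t=\frac1\ell\sum_{i=1}^\ell a_iu_i,
\]
where $\sigma_t$ is an empirical standard deviation of the observations.

\citet{yeluo} studied this update under $(L_0,L_1)$-smoothness with respect to a positive semi-definite matrix $H$. Suppose the gradient noise is at most $\nu$. For this comparison, treat $L_0$, $L_1$, the initial gap and the failure probability as constants, and take $\nu,\norm H\ge1$. With their recommended batch size, their Theorem~3 and Corollary~4 give an $\eps$-stationary point after
\begin{equation}\label{eq:old}
\cO\Big(\frac{\norm H^2\nu^4}{\eps^4}\Big)\ \text{samples}\qquad\text{and}\qquad
\cO\Big(\frac{\norm H\,\tr(H)\,\nu^4}{\eps^4}\log\frac1\eps\Big)\ \text{queries},
\end{equation}
with one new sample in each iteration.

These are different resources. In fine-tuning, a query is a forward pass, while a sample is a labeled example that can be evaluated many times. Reuse makes the iterates depend on the data, so the estimated slopes become biased. We show that the assumptions of \citet{yeluo} allow this bias to be removed almost for free. Under the same conventions, we replace \eqref{eq:old} by
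\begin{equation}\label{eq:new}
\tO\Big(\frac{\nu^2+\nu\sqrt{\tr(H)}}{\eps^2}\Big)\ \text{samples}\qquad\text{and}\qquad
\cO\Big(\frac{\tr(H)\,\nu^2}{\eps^4}\log\frac\nu\eps\Big)\ \text{queries}.
\end{equation}
The reason is that an entire run learns about the data through only $\cO(\tr(H)\eps^{-2})$ scalars, and these have to be accurate only on average. Our contributions are the following.
\begin{itemize}
\item We prove that the normalized step tolerates arbitrary errors in the slopes, even biased errors that depend on the directions, provided their average size is a small multiple of $\eps$ (Theorem~\ref{thm:descent}). This holds for every $\ell\ge1$, with a smoothing parameter that does not depend on the dimension.
\item Our main result is \eqref{eq:new}, with explicit dependence on all parameters, in expectation (Theorem~\ref{thm:main}) and with high probability (Corollary~\ref{cor:hp}). We drop the bound on the Hessians of the sample functions that \citet{yeluo} assume.
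\item The exponent $2$ is optimal for every $H\neq0$. When $\tr(H)\Delta(L_0+L_1\eps)=\cO(\nu^2)$, the whole sample bound is optimal up to powers of $\log(\nu/\eps)$ (Proposition~\ref{prop:lower}).
\end{itemize}
Our method differs from that of \citet{yeluo} in how it obtains the slopes. It uses central differences and averages them over stored samples, each of which carries one learned weight.

\subsection{Related Works}

\paragraph{Zeroth-Order Methods and Relaxed Smoothness.}
The $(L_0,L_1)$ condition is due to \citet{zhang}. \citet{vankov} obtained the first-order rate $\cO(\Delta(L_0\eps^{-2}+L_1\eps^{-1}))$. Query bounds for ZO methods in terms of a curvature trace appear in \citet{yue}, \citet{malladi}, \citet{peng} and \citet{akiyama}. \citet{dpzero} observed that a ZO method can be made private by perturbing only its scalar differences, which gives nearly dimension-free rates for the empirical risk. We exploit the same feature. \citet{xia} proved that $\Omega(d\eps^{-4})$ queries are necessary in high dimension, even with reuse, when the sample functions have square-integrable Lipschitz constants. Their bound counts queries and not samples.

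\paragraph{Sample Complexity of Stationarity.}
\citet{foster} separated the number of samples from the number of oracle calls for convex problems. For nonconvex problems, the standard dimension-free bounds are $\cO(\eps^{-4})$, and $\cO(\eps^{-3})$ when the sample functions are smooth \citep{fang}. Both are tight for first-order methods that draw a new sample at each call \citep{arjevani}. Uniform convergence of gradients gives $\tO(d\eps^{-2})$ under further regularity \citep{mei}. We know of no earlier dimension-free bound of order $\eps^{-2}$ under a trace condition.

\paragraph{Adaptive Data Analysis.}
Differential privacy allows $K$ adaptively chosen bounded means to be estimated to accuracy $\gamma$ from $\tO(\sqrt K/\gamma^2)$ samples \citep{dwork,bassily}. In our setting this would give the exponent $3$. The closest work is that of \citet{gribelyuk}, who improved the bound to $\tO(\sqrt K/\gamma+1/\gamma^2)$. They use privacy to show that a reused sample admits accurate \emph{reference weights}, and they arrange the samples in a hierarchy in which corrections become rarer toward the top. Credit for that rate and for these two ideas belongs to them, and their estimator could also be combined with our Theorem~\ref{thm:descent}.

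We also have to control the number of evaluations. Evaluating each function on all the samples would add a term of order $\tr(H)^{3/2}$ to the query bound. We therefore give a mean-square variant, based on random checks and least-squares updates, with a complete proof. It makes $\cO(K/\gamma^2)$ evaluations and has no factor $\log K$. It uses one-bit subsampled answers as in \citet{blanc}, the posterior viewpoint of \citet{jung}, composition of R\'enyi divergences \citep{bun}, and the energy inequality for the least-mean-squares filter \citep{hassibi}.

\section{Preliminaries}

We fix the notation and the model, and then describe the estimator and the optimization method.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm v_H=\sqrt{v^\top Hv}$. The map $\clip_I$ is the projection onto an interval $I$, and $s_+=\max\{s,0\}$. From here on, $\cO(\cdot)$ hides only absolute constants. We set
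\[
L(x)=L_0+L_1\norm{\nabla f(x)},\qquad R_x(v)=f(x+v)-f(x)-\ip{\nabla f(x),v}.
\]
For a smoothing parameter $\alpha>0$, the central differences are
\[
D(x,u)=\frac{f(x+\alpha u)-f(x-\alpha u)}{2\alpha},\qquad
D(x,u;\xi)=\frac{f(x+\alpha u;\xi)-f(x-\alpha u;\xi)}{2\alpha}.
\]

\subsection{Problem Settings}

Let $f(x)=\EE_{\xi\sim P}[f(x;\xi)]$ on $\RR^d$, where $f(x;\xi)$ is jointly measurable. A \emph{sample} is an independent draw from $P$. A \emph{query} returns $f(x;\xi)$ for a point $x$ and any sample $\xi$ drawn so far. In the deterministic problem a query returns $f(x)$.

\begin{assumption}\label{ass:smooth}
The function $f$ is differentiable. There are a nonzero matrix $H\succeq0$ and constants $L_0,L_1\ge0$, not both zero, such that $|R_x(v)|\le\frac12L(x)\norm v_H^2$ whenever $L_1\sqrt{\norm H}\,\norm v_H\le1$.
\end{assumption}

\begin{assumption}\label{ass:gap}
The initial point satisfies $f(x_0)-\inf f\le\Delta<\infty$.
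\end{assumption}

\begin{assumption}\label{ass:noise}
For every $\xi$, the function $f(\cdot\,;\xi)-f$ is $\nu$-Lipschitz.
\end{assumption}

The first two assumptions are those of \citet{yeluo}. The third follows from their condition $\norm{\nabla f(x;\xi)-\nabla f(x)}\le\nu$. For a target accuracy $\eps>0$ and $\ell$ directions per iteration, put
\begin{equation}\label{eq:kappa}
L_\eps=L_0+L_1\eps,\qquad \zeta=\norm H+\frac{\tr(H)}{\ell},\qquad
\kappa=\frac{\tr(H)\,\Delta L_\eps}{\eps^2}.
\end{equation}
We assume $\eps^2\le\norm H\Delta L_\eps$, and in the stochastic problem also $\eps\le\nu$. Both can be arranged by increasing $\Delta$ and $\nu$.

\subsection{Estimating Means with Reused Samples}\label{sec:reuse}

Consider functions $q_1,\dots,q_K$ of $\xi$, with values in $[-1,1]$, that arrive one at a time. Each $q_k$ is determined by the earlier answers and by an external random seed, which is independent of the estimator's samples and coins. The task is to estimate $\mu_k=\int q_k\,dP$.

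Algorithm~\ref{alg:reuse} has levels $0,\dots,J$. Level $0$ gives the answers. Level $j$ is consulted in $K_j$ rounds on average, and it adjusts its weights toward level $j+1$ whenever both are consulted. For an integer $J\ge10$, set $B=2^J$, $\Lambda=16\sqrt J$, $M=\min\{K,B\}$ and
\begin{equation}\label{eq:levels}
K_0=K,\qquad K_j=\frac{M}{2^j\Lambda}\ \ (j\ge1),\qquad B_j=(j+1)^3B,\qquad
n_j=\Big\lceil\Lambda\sqrt{B_j\max\{K_j,B_j\}}\Big\rceil.
\end{equation}
The weights $w_{k,j}$ are defined as functions on the whole sample space. The algorithm stores only their values on the pool $S_j$, so an update of level $j$ costs $n_j$ evaluations of $q_k$.

\begin{algorithm}[t]
\caption{Mean Estimation with Reused Samples}\label{alg:reuse}
\begin{algorithmic}[1]
\STATE For $0\le j<J$, draw a pool $S_j$ of $n_j$ samples and set $w_{1,j}\equiv1$.
\FOR{$k=1,\dots,K$}
\STATE Receive $q_k$. Independently draw $h_k\in\{0,\dots,J\}$ with $\PP(h_k\ge j)=K_j/K$.
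\STATE For each $j\le\min\{h_k,J-1\}$, let $y_{k,j}$ be the average of $B_j$ independent \emph{votes}. A vote picks $\xi$ uniformly from $S_j$, and equals $4$ with probability $\frac12+\frac18w_{k,j}(\xi)q_k(\xi)$ and $-4$ otherwise.
\STATE If $h_k=J$, let $y_{k,J}$ be the average of $q_k$ over $B_J$ new samples.
\STATE For $j<h_k$, set $w_{k+1,j}=\clip_{[0,2]}\big(w_{k,j}+(y_{k,j+1}-y_{k,j})\,q_k\big)$. Leave the other weights unchanged.
\STATE Answer $y_{k,0}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Description}

Algorithm~\ref{alg:zo} is the adaptive ZO method with central differences. Its normalizer $\sigma_t$ is the standard deviation of the $2\ell$ estimated slopes $\pm a_{t,i}$ along the directions $\pm u_{t,i}$. We always use
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{132\,\zeta L_\eps},\qquad 0<\alpha\le\frac\eta\ell,\qquad
T=\Big\lceil\frac{8\Delta}{\eta\eps}\Big\rceil.
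\end{equation}

\begin{algorithm}[t]
\caption{Adaptive Zeroth-Order Method with Estimated Differences}\label{alg:zo}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Draw a new matrix $U_t=[u_{t,1},\dots,u_{t,\ell}]\in\RR^{d\times\ell}$ with independent $\mathcal N(0,1)$ entries.
\STATE Obtain a vector $a_t\in\RR^\ell$ whose entry $a_{t,i}$ estimates $D(x_t,u_{t,i})$.
\STATE Set $g_t=U_ta_t/\ell$ and $\sigma_t=\norm{a_t}/\sqrt\ell$.
\STATE Set $x_{t+1}=x_t-\eta\,g_t/\sigma_t$, or $x_{t+1}=x_t$ if $\sigma_t=0$.
\ENDFOR
\STATE Output a point $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

In the deterministic problem we take $a_{t,i}=D(x_t,u_{t,i})$. In the stochastic problem we draw one extra sample $\xi_0$ and run Algorithm~\ref{alg:reuse} with
\begin{equation}\label{eq:AJ}
K=T\ell,\qquad J=\Big\lceil2\log_2\frac{1024A}{\eps}\Big\rceil,\qquad\text{where}\quad
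A=4\nu\sqrt\iota,\quad \iota=\ln\frac{128\nu}{\eps}.
\end{equation}
In round $k=t\ell+i$ we set
\begin{equation}\label{eq:est}
q_k(\xi)=\clip_{[-1,1]}\Big(\frac{D(x_t,u_{t,i};\xi)-D(x_t,u_{t,i};\xi_0)}{A}\Big),\qquad
a_{t,i}=D(x_t,u_{t,i};\xi_0)+A\,y_{k,0}.
\end{equation}
Subtracting the difference at $\xi_0$ lets us clip at the scale of the noise, however large $\nabla f(x_t)$ is.

\section{Convergence Analysis for the Deterministic Problem}

This section analyzes Algorithm~\ref{alg:zo} under Assumptions~\ref{ass:smooth} and~\ref{ass:gap}. We allow errors in $a_t$, so that the result also applies to the stochastic problem.

\subsection{Properties of the Remainder and the Central Differences}

We first remove the restriction on the radius in Assumption~\ref{ass:smooth}. Exponential bounds of this kind are familiar for $H=I$ \citep{vankov}.

\begin{lemma}\label{lem:global}
For all $x,v\in\RR^d$, we have
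$|R_x(v)|\le\frac32L(x)\norm v_H^2\,9^{L_1\sqrt{\norm H}\,\norm v_H}$.
\end{lemma}
\begin{proof}
The case $L_1=0$ is immediate. Otherwise let $r=1/(2L_1\sqrt{\norm H})$, and first suppose $\norm v_H\le r$. If $\norm w\le r/\sqrt{\norm H}$, then Assumption~\ref{ass:smooth} applies to each remainder in the identity
\[
\ip{\nabla f(x+v)-\nabla f(x),w}=R_x(v+w)-R_x(v)-R_{x+v}(w).
\]
Maximizing over $w$ gives
\[
\frac{r}{\sqrt{\norm H}}\norm{\nabla f(x+v)-\nabla f(x)}\le\frac{r^2}{2}\big(5L(x)+L(x+v)\big).
\]
Hence $L(x+v)-L(x)\le\frac14(5L(x)+L(x+v))$, that is, $L(x+v)\le3L(x)$.

For general $v$, subdividing the segment shows that $L(x+sv)\le\bar L:=3^{1+\norm v_H/r}L(x)$ for all $s\in[0,1]$. Let $\phi(s)=f(x+sv)$. For sufficiently close $s,s'\in[0,1]$,
\[
|(\phi'(s')-\phi'(s))(s'-s)|=\big|R_{x+sv}((s'-s)v)+R_{x+s'v}((s-s')v)\big|\le\bar L\norm v_H^2(s'-s)^2.
\]
So $\phi'$ is $\bar L\norm v_H^2$-Lipschitz on $[0,1]$, and $|R_x(v)|\le\frac12\bar L\norm v_H^2$.
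\end{proof}

\begin{lemma}\label{lem:gauss}
Let $U\in\RR^{d\times\ell}$ be standard Gaussian. If $s\ge0$ and $sL_1\zeta\le1/9$, then for every $x$,
\[
\EE\sup_{\norm z=1}\big|R_x(sUz/\sqrt\ell)\big|\le11s^2\zeta L(x).
\]
\end{lemma}
\begin{proof}
Let $Y=\norm{H^{1/2}U}/\sqrt{\ell\zeta}$, which is a $1$-Lipschitz function of the entries of $U$. Lemma~\ref{lem:tools}(c) gives $\EE Y\le\sqrt2$, and then Lemma~\ref{lem:tools}(a) gives $\EE e^Y\le e^{\sqrt2+1/2}<7$. We have $\norm{sUz/\sqrt\ell}_H\le s\sqrt\zeta\,Y$ and $\norm H\le\zeta$. By Lemma~\ref{lem:global}, the supremum is at most $\frac32s^2\zeta L(x)\,Y^2\,9^{Y/9}$. Finally, $Y^2\le e^{3Y/4}$ and $9^{Y/9}\le e^{Y/4}$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $U=[u_1,\dots,u_\ell]$ be standard Gaussian. With the parameters \eqref{eq:param}, for every $x$,
\begin{align}
\EE\sup_{\norm z=1}\big|R_x(\eta Uz/\sqrt\ell)\big|&\le\frac{\eta}{12}\big(\eps+\norm{\nabla f(x)}\big),\label{eq:rem}\\
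\EE\max_{i\le\ell}\big|D(x,u_i)-\ip{\nabla f(x),u_i}\big|&\le\frac1{12}\big(\eps+\norm{\nabla f(x)}\big).\label{eq:fd}
\end{align}
\end{lemma}
\begin{proof}
We have $\eta L_1\zeta\le1/132$ and $11\eta\zeta L(x)=\eps L(x)/(12L_\eps)\le(\eps+\norm{\nabla f(x)})/12$. Thus \eqref{eq:rem} is Lemma~\ref{lem:gauss} with $s=\eta$. Next,
\[
D(x,u_i)-\ip{\nabla f(x),u_i}=\frac{R_x(\alpha u_i)-R_x(-\alpha u_i)}{2\alpha}.
\]
Apply Lemma~\ref{lem:gauss} with $s=\alpha\sqrt\ell\le\eta$, taking for $z$ the signed coordinate vectors. The left side of \eqref{eq:fd} is then at most $11\alpha\ell\zeta L(x)\le11\eta\zeta L(x)$.
\end{proof}

\subsection{Descent Analysis and Main Results}

Define the error at iteration $t$ by
\[
E_t=\Big(\frac1\ell\sum_{i=1}^\ell\big(a_{t,i}-D(x_t,u_{t,i})\big)^2\Big)^{1/2}.
\]
Let $\EE_t$ denote expectation given everything drawn before $U_t$. The vector $a_t$ may depend in any way on that history, on $U_t$ and on further randomness.

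\begin{lemma}\label{lem:step}
With the parameters \eqref{eq:param},
\[
\EE_tf(x_{t+1})\le f(x_t)-\frac\eta2\norm{\nabla f(x_t)}+\frac{\eta\eps}4+2\eta\,\EE_tE_t.
\]
\end{lemma}
\begin{proof}
Put $G=\norm{\nabla f(x_t)}$, $p=U_t^\top\nabla f(x_t)$ and $z=a_t/\norm{a_t}$, with $z=0$ if $a_t=0$. The step is $-\eta U_tz/\sqrt\ell$, so
\[
f(x_{t+1})=f(x_t)-\frac{\eta}{\sqrt\ell}\ip{p,z}+R_{x_t}(-\eta U_tz/\sqrt\ell).
\]
As usual for normalized steps, $\ip{p,z}\ge\norm{a_t}-\norm{a_t-p}\ge\norm p-2\norm{a_t-p}$. The entries of $p$ are $\mathcal N(0,G^2)$, and therefore
\[
\frac{\EE_t\norm p}{\sqrt\ell}\ge\frac{\EE_t\norm p_1}{\ell}=\sqrt{2/\pi}\,G\ge\frac34G.
\]
By \eqref{eq:fd}, $\EE_t\norm{a_t-p}/\sqrt\ell\le\EE_tE_t+(\eps+G)/12$. Together with \eqref{eq:rem}, this gives
\[
\EE_tf(x_{t+1})\le f(x_t)-\frac34\eta G+2\eta\,\EE_tE_t+\frac\eta4(\eps+G).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:descent}
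Under Assumptions~\ref{ass:smooth} and~\ref{ass:gap}, for every $\ell\ge1$, Algorithm~\ref{alg:zo} with the parameters \eqref{eq:param} satisfies
\begin{equation}\label{eq:descent}
\EE\norm{\nabla f(\hat x)}\le\frac{3\eps}4+\frac4T\sum_{t=0}^{T-1}\EE E_t,
\qquad T=\cO\Big(\frac{\zeta\Delta L_\eps}{\eps^2}\Big).
\end{equation}
If $\ell\le\tr(H)/\norm H$, then $T\ell=\cO(\kappa)$.
\end{theorem}
\begin{proof}
We may assume that every $\EE E_t$ is finite. Since $f$ is bounded below, Lemma~\ref{lem:step} shows by induction that $f(x_t)$ and $\norm{\nabla f(x_t)}$ are integrable. Summing it over $t$ gives
\[
\frac1T\sum_{t=0}^{T-1}\EE\norm{\nabla f(x_t)}\le\frac{2\Delta}{\eta T}+\frac\eps2+\frac4T\sum_{t=0}^{T-1}\EE E_t,
\]
and $2\Delta/(\eta T)\le\eps/4$. Because $\eps^2\le\norm H\Delta L_\eps$, we have $T\le1057\,\zeta\Delta L_\eps/\eps^2$. Finally, $\ell\zeta\le2\tr(H)$ when $\ell\le\tr(H)/\norm H$.
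\end{proof}

\begin{remark}
In the deterministic problem $E_t=0$, so $\cO\big(\tr(H)\Delta(L_0\eps^{-2}+L_1\eps^{-1})\big)$ queries give $\EE\norm{\nabla f(\hat x)}\le\eps$. At constant confidence, this removes the factor $\log(1/\eps)$ from Corollary~2 of \citet{yeluo}. For $L_1=0$ the same order is known for other ZO methods \citep{peng,akiyama}.
\end{remark}

\section{Convergence Analysis for the Stochastic Problem}

We now bound the error and the cost of Algorithm~\ref{alg:reuse}, and then apply Theorem~\ref{thm:descent}. Write
\[
v_{k,j}=\frac1{n_j}\sum_{\xi\in S_j}w_{k,j}(\xi)q_k(\xi)\in[-2,2],\qquad C_j=\#\{k:h_k\ge j\}.
\]
Given the past and the pools, a vote of level $j$ in round $k$ equals $4$ with probability $\frac12+\frac18v_{k,j}$, so its mean is $v_{k,j}$. The count $C_j$ is binomial with mean $K_j$.

\subsection{Reference Weights}

Fix a level $j<J$. Let $\omega$ collect all the randomness other than the pool $S_j$ and the coins used for the votes of level $j$. Thus $\omega$ contains the external seed, all the $h_k$, and the samples and coins of the other levels. It is independent of $S_j$. Let $b\in\{\pm4\}^{C_jB_j}$ list all the votes cast by level $j$, and put $\pi=(\omega,b)$.

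The pool $S_j$ affects the run only through its votes. By induction on $k$, the functions $q_k$ and $w_{k,j}$ are determined by $\omega$ and the votes of level $j$ before round $k$. In particular, $\pi$ determines all these functions and every average $y_{k,i}$ that the algorithm computes.

\begin{lemma}\label{lem:weights}
Given $\pi$, all elements of $S_j$ have the same conditional law $\Pi$. There is a positive function $W$, determined by $\pi$, such that $W\,d\Pi=dP$ and
\begin{equation}\label{eq:W}
\EE\int(W-1)^2\,d\Pi\le\frac{4K_{j+1}}{B_j},\qquad \EE\int(W-2)_+\,d\Pi\le B^{-10}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\omega$. Let $p_S(b)$ be the probability of the vote sequence $b$ when $S_j=S$. It is positive and symmetric in the elements of $S$. Let $p_\xi(b)$ be its expectation when the first element is fixed to $\xi$ and the others are drawn from $P$, and let $p(b)=\int p_\xi(b)\,P(d\xi)$. By Bayes' rule and symmetry, each element has conditional law $\Pi(d\xi)=p_\xi(b)P(d\xi)/p(b)$. We take $W(\xi)=p(b)/p_\xi(b)$.

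Let $2\le\lambda\le16J$. Draw $S\sim P^{n_j}$, and form $S'$ by replacing its first element $\xi$ with an independent copy. Given $\xi$, the means of $p_{S'}(b)$ and $p_S(b)$ are $p(b)$ and $p_\xi(b)$. The map $(s,t)\mapsto s^\lambda t^{1-\lambda}$ is jointly convex, so
\begin{equation}\label{eq:jensen}
\EE\Big[\int W^\lambda d\Pi\,\Big|\,\omega\Big]
=\EE_\xi\sum_bp(b)^\lambda p_\xi(b)^{1-\lambda}
\le\EE_{S,S'}\sum_bp_{S'}(b)^\lambda p_S(b)^{1-\lambda}.
\end{equation}

Consider one vote, with the earlier votes fixed. The function $w_{k,j}q_k$ is then the same under $S$ and $S'$, so the two values of $v_{k,j}$ differ by at most $4/n_j$. Hence the probabilities of either outcome lie in $[\frac14,\frac34]$ and differ by at most $1/(2n_j)$. Write the likelihood ratio of this vote as $1+X$. Under $S$ we have $\EE X=0$ and $|X|\le2/n_j$, and Lemma~\ref{lem:tools}(d) gives
\[
\EE(1+X)^\lambda\le\EE e^{\lambda X}\le e^{2\lambda^2/n_j^2}.
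\]
Summing out the votes from last to first bounds \eqref{eq:jensen} by $e^{\theta C_j}$, where $\theta=2\lambda^2B_j/n_j^2$. Since $n_j\ge\Lambda B_j$, we have $\theta\le2J/B\le1$. Averaging over $\omega$ yields
\begin{equation}\label{eq:moment}
\EE\int W^\lambda d\Pi\le\exp\big(K_j(e^\theta-1)\big)\le e^{4\lambda^2\rho},
\qquad \rho:=\frac{K_jB_j}{n_j^2}\le\frac{\min\{K_j,B_j\}}{\Lambda^2B_j}.
\end{equation}
By \eqref{eq:levels}, $\min\{K_j,B_j\}\le2\Lambda K_{j+1}$. So $\rho\le\Lambda^{-2}$ and $\rho\le2K_{j+1}/(\Lambda B_j)$.

Take $\lambda=2$ in \eqref{eq:moment}. Since $\int W\,d\Pi=1$, we get
\[
\EE\int(W-1)^2d\Pi\le e^{16\rho}-1\le32\rho\le4K_{j+1}/B_j.
\]
Now take $\lambda=16J$. Since $(W-2)_+\le(W/2)^\lambda$, we get $\EE\int(W-2)_+d\Pi\le2^{-16J}e^{4J}\le B^{-10}$.
\end{proof}

The weights $W$ would cancel the bias of every $q_k$ at once. The algorithm cannot compute them, but the next lemma shows that its own weights do almost as well.

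\subsection{Properties of the Estimated Differences}

For the analysis, define $y_{k,j}$ also when $j>h_k$, by the same rule and with independent coins or samples. These extra values are never used by the algorithm, and their votes are not included in $b$. Let
\[
e_j=\Big(\frac1K\sum_{k=1}^K\EE(y_{k,j}-\mu_k)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:recursion}
For $0\le j<J$, we have $e_j\le e_{j+1}+12/\sqrt{B_j}$.
\end{lemma}
\begin{proof}
For a random sequence $X=(X_k)$, define the seminorm
\[
[X]=\Big(\frac1{K_{j+1}}\,\EE\sum_{k:\,h_k>j}X_k^2\Big)^{1/2}.
\]
If each $X_k$ is independent of $h_k$, then $[X]^2=\frac1K\sum_k\EE X_k^2$. The variable $h_k$ is independent of $(\mu_k,v_{k,j},y_{k,j},y_{k,j+1})$. So the sequences
\[
X_k=y_{k,j}-\mu_k,\qquad X'_k=y_{k,j+1}-\mu_k,\qquad V_k=v_{k,j}-y_{k,j}
\]
satisfy $[X]=e_j$, $[X']=e_{j+1}$ and $[V]\le4/\sqrt{B_j}$.

Take $\Pi$ and $W$ from Lemma~\ref{lem:weights}, and put $\psi_k=w_{k,j}-\min\{W,2\}$. Because $\pi$ determines the function $w_{k,j}q_k$, we have $\int w_{k,j}q_k\,d\Pi=\EE[v_{k,j}\mid\pi]$. Also $\int Wq_k\,d\Pi=\mu_k$. On the event $h_k>j$, the value $y_{k,j}$ is determined by $\pi$, and therefore
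\begin{equation}\label{eq:Z}
\int\psi_kq_k\,d\Pi=X_k+Z_k,\qquad Z_k:=\EE[V_k\mid\pi]+\int(W-2)_+\,q_k\,d\Pi.
\end{equation}

We first bound $[Z]$. The event $h_k>j$ is determined by $\pi$, so by Jensen's inequality the first term of $Z$ has seminorm at most $[V]$. The second term is at most $\beta:=\int(W-2)_+d\Pi\le1$ in absolute value. We have $\EE C_{j+1}^2\le K_{j+1}^2+K_{j+1}$ and $K_{j+1}\ge1/(\Lambda B)$. The Cauchy--Schwarz inequality and \eqref{eq:W} give
\[
\frac{\EE[C_{j+1}\beta^2]}{K_{j+1}}\le\sqrt{1+\Lambda B}\,\sqrt{\EE\beta}\le B^{-4}\le\frac1{B_j}.
\]
Hence $[Z]\le5/\sqrt{B_j}$.

Now consider a round with $h_k>j$, and let $r_k=y_{k,j+1}-y_{k,j}=X'_k-X_k$. Clipping to $[0,2]$ does not increase the distance to $\min\{W,2\}$, so $|\psi_{k+1}|\le|\psi_k+r_kq_k|$ pointwise. By \eqref{eq:Z} and $|q_k|\le1$,
\[
\int\psi_{k+1}^2\,d\Pi-\int\psi_k^2\,d\Pi\le2r_k(X_k+Z_k)+r_k^2=(X'_k+Z_k)^2-(X_k+Z_k)^2.
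\]
In the other rounds $\psi_{k+1}=\psi_k$. We sum over $k$, take expectations, and use $|\psi_1|\le|W-1|$ with \eqref{eq:W}. This gives
\[
[X+Z]^2\le[X'+Z]^2+4/B_j.
\]
By the triangle inequality, $e_j\le e_{j+1}+2[Z]+2/\sqrt{B_j}\le e_{j+1}+12/\sqrt{B_j}$.
\end{proof}

The coefficient of $e_{j+1}$ is exactly one, so the errors of the levels add up and are not amplified.

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:reuse} satisfies $e_0\le32/\sqrt B$. In expectation, it draws $\cO(\sqrt{JKB}+J^{9/2}B)$ samples and makes $\cO(KB)$ evaluations of the functions $q_k$.
\end{lemma}
\begin{proof}
The top level uses new samples, so $e_J\le1/\sqrt{B_J}$. By Lemma~\ref{lem:recursion},
\[
e_0\le\frac{12}{\sqrt B}\sum_{j\ge0}(j+1)^{-3/2}\le\frac{32}{\sqrt B}.
\]
From \eqref{eq:levels} we have $n_0\le2\Lambda\sqrt{B\max\{K,B\}}$, $n_j\le2\Lambda B_j$ for $j\ge1$, and $K_J\le1$. The expected number of samples is thus
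\[
\sum_{j<J}n_j+K_JB_J=\cO(\Lambda\sqrt{KB}+\Lambda J^4B).
\]
The expected number of evaluations is at most $\sum_{j\le J}K_jB_j+\sum_{j<J}K_{j+1}n_j$. At level $0$, we have $K_0B_0=KB$ and $K_1n_0\le M\max\{K,B\}=KB$. At a level $j\ge1$, both terms are at most $2^{-j}(j+1)^3MB$. These bounds sum to $\cO(KB)$.
\end{proof}

It remains to control the clipping in \eqref{eq:est}. As in \citet{shamir}, we use the concentration of central differences of Lipschitz functions.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass:noise} hold. For fixed $x,\xi,\xi_0$ and $u\sim\mathcal N(0,I_d)$,
\begin{align}
\EE_u\big(D(x,u;\xi)-D(x,u)\big)^2&\le\nu^2,\label{eq:var}\\
\EE_u\big(|D(x,u;\xi)-D(x,u;\xi_0)|-A\big)_+^2&\le(\eps/32)^2.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Both differences are odd in $u$, so they have mean zero. The first is $\nu$-Lipschitz in $u$, and \eqref{eq:var} follows from Lemma~\ref{lem:tools}(b). The second is $2\nu$-Lipschitz. By Lemma~\ref{lem:tools}(a), the left side of \eqref{eq:tail} is at most
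\[
\int_0^\infty4s\,e^{-(A+s)^2/(8\nu^2)}\,ds\le16\nu^2e^{-A^2/(8\nu^2)}=16\nu^2e^{-2\iota}=(\eps/32)^2.\qedhere
\]
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold, with $\eps\le\nu$ and $\eps^2\le\norm H\Delta L_\eps$. Let $1\le\ell\le\tr(H)/\norm H$ and $\iota=\ln(128\nu/\eps)$. Run Algorithm~\ref{alg:zo} with \eqref{eq:param}--\eqref{eq:est}. After $T=\cO(\zeta\Delta L_\eps\eps^{-2})$ iterations, its output satisfies $\EE\norm{\nabla f(\hat x)}\le\eps$. The expected numbers of samples and queries are at most
\begin{align}
N&=\cO\bigg(\frac{\nu\sqrt{\tr(H)\Delta(L_0+L_1\eps)}}{\eps^2}\,\iota+\frac{\nu^2}{\eps^2}\,\iota^{11/2}\bigg),\label{eq:N}\\
Q&=\cO\bigg(\frac{\tr(H)\Delta(L_0+L_1\eps)\,\nu^2}{\eps^4}\,\iota\bigg).\label{eq:Q}
\end{align}
\end{theorem}
\begin{proof}
The function $q_k$ in \eqref{eq:est} is determined by the earlier answers and the seed $(\xi_0,U_0,\dots,U_{T-1})$, as Section~\ref{sec:reuse} requires. Also $A\ge\eps$, so $J\ge10$ and Lemma~\ref{lem:cost} applies.

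For $k=t\ell+i$, put $\Gamma_k(\xi)=D(x_t,u_{t,i};\xi)-D(x_t,u_{t,i};\xi_0)$. Then
\[
a_{t,i}-D(x_t,u_{t,i})=A(y_{k,0}-\mu_k)+\int(Aq_k-\Gamma_k)\,dP.
\]
We have $|Aq_k-\Gamma_k|=(|\Gamma_k|-A)_+$, and $u_{t,i}$ is independent of $(x_t,\xi_0)$. By Jensen's inequality and \eqref{eq:tail}, the integral has second moment at most $(\eps/32)^2$. Since $\sqrt B\ge1024A/\eps$,
\[
\frac1T\sum_{t}\EE E_t\le\Big(\frac1K\sum_{t,i}\EE\big(a_{t,i}-D(x_t,u_{t,i})\big)^2\Big)^{1/2}
\le Ae_0+\frac\eps{32}\le\frac\eps{16}.
\]
Theorem~\ref{thm:descent} now gives $\EE\norm{\nabla f(\hat x)}\le\eps$ and $K=\cO(\kappa)$.

Each round makes two queries at $\xi_0$, and each evaluation of $q_k$ makes two more. By \eqref{eq:AJ}, $B=\cO(\iota\nu^2/\eps^2)$ and $J=\cO(\iota)$. Substituting these values in Lemma~\ref{lem:cost} proves \eqref{eq:N} and \eqref{eq:Q}.
\end{proof}

Repetition followed by validation, as in \citet{ghadimi}, gives fixed budgets and high probability.

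\begin{corollary}\label{cor:hp}
Under the conditions of Theorem~\ref{thm:main}, let $\delta\in(0,1/2)$. A point with $\norm{\nabla f(x)}\le\eps$ can be found with probability at least $1-\delta$ by a method that always uses at most
\[
\cO\Big(N\log\frac1\delta\Big)\ \text{samples}\qquad\text{and}\qquad
\cO\Big(Q\log\frac1\delta+\frac{\nu^2}{\eps^2}\log^2\frac1\delta\Big)\ \text{queries}.
\]
\end{corollary}
\begin{proof}
Make $m=\lceil\log_2(2/\delta)\rceil$ independent runs. Stop a run, and let it return $x_0$, if it is about to exceed $8N$ samples or $8Q$ queries. By Markov's inequality, each run returns a point with gradient norm at most $4\eps$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$. So some candidate has this property with probability at least $1-\delta/2$.

Fix a candidate $x$ and let $G=\norm{\nabla f(x)}$. Draw $256$ Gaussian directions $u_i$ and $\lceil256\nu^2/\eps^2\rceil$ new samples. Let $\hat D_i$ be the average of $D(x,u_i;\xi)$ over these samples, and let $\hat G=\frac1{256}\sum_i|\hat D_i|$. The variable $|\ip{\nabla f(x),u_i}|$ has mean $\sqrt{2/\pi}\,G$ and variance $(1-2/\pi)G^2$. With \eqref{eq:fd} and \eqref{eq:var}, this gives
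\[
\EE\big|\hat G-\sqrt{2/\pi}\,G\big|\le\frac{\sqrt{1-2/\pi}}{16}G+\frac{\eps+G}{12}+\frac\eps{16}\le\frac G8+\frac\eps4.
\]
So $\frac14G-\eps\le\hat G\le\frac32G+\eps$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(2m/\delta)\rceil$ independent copies of $\hat G$ violates these bounds with probability at most $\delta/(2m)$.

Use the same validation samples for all candidates, and return the candidate with the smallest median. By a union bound, with probability at least $1-\delta$ that median is at most $7\eps$ and the gradient norm is at most $32\eps$. Validation uses $\cO(\nu^2\eps^{-2}\log(1/\delta))$ samples, with $\cO(m)$ queries for each. Running the whole procedure with $\eps/32$ in place of $\eps$ changes only the constants.
\end{proof}

The matching lower bound is the classical two-point argument.

\begin{proposition}\label{prop:lower}
Fix a nonzero $H\succeq0$, $L_0>0$ and $L_1\ge0$. Let $\eps\le\nu/8$ and $2\eps^2\le\norm HL_0\Delta$. Suppose a method draws at most $n$ samples, makes any number of queries, and finds a point with $\norm{\nabla f(x)}\le\eps$ with probability at least $1-\delta$ on every problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise}. Then
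\[
n\ge\frac{\nu^2}{64\eps^2}\ln\frac1{4\delta}.
\]
\end{proposition}
\begin{proof}
Let $v$ be a unit top eigenvector of $H$, let $x_0=0$, and set
\[
f(x;\xi)=\frac{L_0\norm H}{2}\ip{v,x}^2-\frac\nu2\,\xi\ip{v,x},\qquad\xi\in\{-1,1\}.
\]
Let $P_\pm$ have mean $\pm\theta$, where $\theta=4\eps/\nu\le1/2$. Both problems satisfy the assumptions, because $\norm Hvv^\top\preceq H$, the gap is $2\eps^2/(L_0\norm H)$, and $\frac\nu2|\xi\mp\theta|\le\nu$. Their gradients differ by $4\eps v$ at every point, so no point is $\eps$-stationary for both. The method therefore distinguishes $P_+^n$ from $P_-^n$ with both error probabilities at most $\delta$. We have $\mathrm{KL}(P_+\|P_-)=\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$, so Lemma~\ref{lem:tools}(e) gives $2\delta\ge\frac12e^{-4n\theta^2}$.
\end{proof}

\begin{remark}
Fix $\norm H$, $\tr(H)$, $\Delta$, $\nu$, $L_0>0$ and $L_1$. By Corollary~\ref{cor:hp} and Proposition~\ref{prop:lower}, the minimax number of samples is $\widetilde\Theta(\eps^{-2})$, uniformly in $d$. If $\tr(H)\Delta L_\eps=\cO(\nu^2)$ and $\delta\le1/8$, it is $\nu^2\eps^{-2}\log(1/\delta)$ up to powers of $\iota$. In that regime, finding a stationary point takes about as much data as estimating a single gradient. For an ordinary $L$-smooth objective, taking $H=I$ gives $\tO((\nu^2+\nu\sqrt{dL\Delta})\eps^{-2})$ samples, whereas uniform convergence costs a factor $d$.
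\end{remark}

\begin{remark}
One may instead average over $\lceil256\nu^2/\eps^2\rceil$ new samples in each iteration. By \eqref{eq:var} and Theorem~\ref{thm:descent}, this takes $\cO(\kappa\nu^2/\eps^2)$ queries and order $\eps^{-4}$ samples. Reuse thus costs only the factor $\iota$ in queries.
\end{remark}

\begin{remark}
The proof of Theorem~3 in \citet{yeluo} applies the Azuma--Hoeffding inequality to noise terms divided by a normalizer that depends on the same sample. Such terms need not be conditionally centered. We have compared with their bounds as stated and have not used them. Lemma~\ref{lem:step} needs no centering.
\end{remark}

\section{Conclusion}

Under $(L_0,L_1)$-smoothness in a matrix norm and bounded gradient noise, an adaptive ZO method finds an $\eps$-stationary point from $\tO(\eps^{-2})$ samples in any dimension, and this exponent is optimal. The trace of $H$ limits the number of scalars that the method learns from the data. Normalization makes average accuracy sufficient, and reweighting provides that accuracy at almost no extra cost in queries. We have not shown that the term $\nu\sqrt{\tr(H)\Delta L_\eps}\,\eps^{-2}$ is necessary when it dominates $\nu^2\eps^{-2}$. That question remains open, as does the right power of the logarithm.

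\appendix

\section{Useful Lemmas}

Parts (a), (b) and (d) below can be found in \citet{blm}. Part (c) follows from Proposition~10.1 of \citet{hmt}. Part (e) is the Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:tools}
Let $u$ be a standard Gaussian vector and $U\in\RR^{d\times\ell}$ a standard Gaussian matrix.
\begin{itemize}
\item[(a)] If $\phi$ is $c$-Lipschitz, then $\EE e^{\phi(u)-\EE\phi(u)}\le e^{c^2/2}$ and $\PP(|\phi(u)-\EE\phi(u)|>s)\le2e^{-s^2/(2c^2)}$ for $s\ge0$.
\item[(b)] If $\phi$ is Lipschitz, or is $C^1$ and square-integrable, then $\mathrm{Var}\,\phi(u)\le\EE\norm{\nabla\phi(u)}^2$.
\item[(c)] If $H\succeq0$, then $\EE\norm{H^{1/2}U}\le\sqrt{\tr(H)}+\sqrt{\ell\norm H}$.
\item[(d)] If $\EE X=0$ and $|X|\le c$, then $\EE e^{\lambda X}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.
\item[(e)] For probability measures $P,P'$ and any event $\mathcal E$, we have $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
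\end{itemize}
\end{lemma}

\section{Extension to a Pointwise Trace Bound}

\citet{yue} and \citet{akiyama} consider a condition that involves no fixed matrix: $f$ is $C^2$, and at each point the absolute eigenvalues of $\nabla^2f$ sum to at most $\tau$. Our upper bounds also hold under this condition. Take $\ell=1$ and $L_1=0$, and replace each of $\zeta L_\eps$, $\tr(H)L_\eps$ and $\norm HL_\eps$ by $\tau$. In particular, $\tO((\nu^2+\nu\sqrt{\tau\Delta})\eps^{-2})$ samples suffice.

Assumption~\ref{ass:smooth} entered the upper bounds only through Lemma~\ref{lem:gauss}, so it is enough to prove the following substitute. Related estimates appear in \citet{akiyama}.

\begin{lemma}
Under this condition, $\EE\max_\pm|R_x(\pm su)|\le3s^2\tau$ for all $x$ and $s>0$, where $u\sim\mathcal N(0,I_d)$.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives
\[
\EE f(x+su)-f(x)=\int_0^sr\,\varphi_r(x)\,dr,\qquad\varphi_r(x)=\EE\,\tr\nabla^2f(x+ru).
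\]
We have $|\varphi_r|\le\tau$, and $\nabla\varphi_r(x)=r^{-1}\EE[u\,\tr\nabla^2f(x+ru)]$ has norm at most $\tau/r$. Hence
\[
|\EE R_x(su)|\le s^2\tau/2,\qquad\norm{\EE\nabla f(x+su)-\nabla f(x)}\le s\tau.
\]
The Frobenius norm of $\nabla^2f$ is at most $\tau$. Applying Lemma~\ref{lem:tools}(b) to each coordinate of $\nabla f(x+su)$, we get $\EE\norm{\nabla f(x+su)-\nabla f(x)}^2\le2s^2\tau^2$. A second application gives $\mathrm{Var}\,R_x(su)\le2s^4\tau^2$. So $\EE R_x(su)^2\le\frac94s^4\tau^2$ and $\EE|R_x(su)|\le\frac32s^2\tau$. Adding the bounds for the two signs completes the proof.
\end{proof}

\end{document}
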